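# A Short Proof of the RoS-Guard Delay Bound by Capping the Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Online change detection (OCD) asks for a prompt alarm once the law of a data stream shifts. For linear systems with an uncertain system matrix, Zhu, Huang, and Yang bound the worst-case delay of their detector RoS-Guard by $2h\sigma^2/\rho_L^2$. Their proof combines a drift lemma, an equalizer lemma, and Wald's approximation, which neglects the overshoot of the threshold. We give a short direct proof based on one observation: capping each increment at twice the guaranteed drift preserves that drift, because the noise is symmetric. No equalizer lemma is needed. The same lines show that the neglected overshoot costs at most two samples, for every threshold and every symmetric noise law.

## Introduction

An online change detector reads observations one at a time, and is judged by how rarely it stops before a change and how quickly it stops after one. In dynamic systems such as power grids and wireless channels, the second quantity is awkward to bound. The state and the perturbation both vary with time, so the increments of the test statistic need not be identically distributed.

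The main guarantee for RoS-Guard (Zhu, Huang, and Yang 2025, Theorem 2) is a delay bound of this kind. Its proof has three stages. A drift lemma bounds the delay by the expected value of the statistic at the alarm. An equalizer lemma then identifies the least favorable history and compares the laws of the increments under different change times, in order to move the change to time 1. Finally, the overshoot is discarded by Wald's approximation.

The last two stages are there to handle the value of the statistic at the alarm, which is unbounded. We avoid this quantity by counting only a bounded part of each increment. Our contributions are the following:

- We prove the delay theorem under its original hypotheses, for the exact and the relaxed detectors together. The probabilistic input is the tower property and the fact that a bounded odd function of a symmetric variable has mean zero.
- With no extra step, the proof gives the approximation-free bound $2h\sigma^2/\rho_L^2+2$. It uses no density and no moments of the noise.
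- We show that some correction is necessary once Wald's approximation is dropped, and that $2$ is the best constant for symmetric noise. We also give a mild condition under which no correction is needed.

## Related Work

The worst-case delay criterion is due to Lorden (1971). Zhang and Wang (2021) studied generalized CUSUM tests for the model below with a known system matrix. In their setting, the law of the projected post-change data does not depend on the change time. Zhu, Huang, and Yang (2025), the closest work to ours, allow an uncertain matrix. Their equalizer lemma appeals to the same invariance, which is no longer automatic because the robust statistic can depend on the state. We keep their Cauchy–Schwarz argument showing that the true perturbation is feasible, and we use no invariance.

Summing a drift up to a stopping time is the usual proof of the identity of Wald (1944). Truncating increments to limit the overshoot is also classical. It appears in the textbook proof of the elementary renewal theorem (Ross 1996) and, for dependent increments, in the truncated drift theorem of Akimoto, Auger, and Glasmachers (2018). Another route is the overshoot inequality of Lorden (1970), which is stated for i.i.d. increments and involves a second moment.

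Truncation normally lowers the drift, and the loss must then be estimated or removed by a limit. What we add is a truncation level at which the guaranteed drift is kept exactly. None of the results above is assumed in our proofs.

## Problem Statement

For a change at time $\tau\ge1$, the observations in $\mathbb R^M$ are

$$x_t=H\theta_t+a_t\mathbf 1\{t\ge\tau\}+n_t,\qquad t=1,2,\dots, \tag{1}$$

where $\theta_t\in\mathbb R^N$ is the state and $a_t=\Delta H_t\theta_t$ is the perturbation. The matrix $H$ lies in a known set $\mathcal S$. Its $i$-th column $H_i$ lies in a known set $\mathcal S_i$ of Euclidean diameter $d_i<\infty$.

Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$. The unknown vectors $\theta_t$ and $a_t$ may be deterministic or, more generally, $\mathcal F_{t-1}$-measurable. The original model has i.i.d. Gaussian noise with mean zero and independent coordinates of variance $\sigma^2$. We assume only that $n_t$ is independent of $\mathcal F_{t-1}$ and has the same law as $-n_t$.

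Fix $0<\rho_L\le\rho_H$ and put

$$\mathcal A=\{w\in\mathbb R^M:\ \text{for each } m,\ w_m=0\ \text{ or }\ \rho_L\le|w_m|\le\rho_H\}.$$

Let $\mu_t$ be the orthogonal projection of $a_t$ onto $\ker H^T$. As in the original analysis, a change means that $\mu_t\in\mathcal A\setminus\{0\}$ for all $t\ge\tau$.

The worst-case delay of a stopping time $\Gamma$ is

$$J(\Gamma)=\sup_{\tau\ge1}\ \operatorname{ess\,sup}\ \mathbb E_\tau\big[(\Gamma-s)^+\mid\mathcal F_s\big]. \tag{2}$$

Lorden's convention is $s=\tau-1$. Zhu, Huang, and Yang use it in their proof, and take $s=\tau$ in their problem statement. Our bounds hold for both. The false alarm period is $\mathbb E_\infty[\Gamma]$, the mean stopping time when there is no change.

## RoS-Guard and Its Capped Evidence

In this section we (i) recall the detector, (ii) write its variants in a common form, and (iii) define the capped evidence used in the analysis.

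### Generalized Log-likelihood Ratio

Given a bounded candidate set $\mathcal C\subset\mathbb R^M$ containing $0$, the evidence at time $t$ is

$$v_t=\sup_{w\in\mathcal C}\frac{2w^Tx_t-\|w\|^2}{2\sigma^2}\ \ge 0. \tag{3}$$

This is a finite convex function of $x_t$, and so a continuous one. Since $v_t\ge0$, the CUSUM recursion $V_K=\max\{V_{K-1},0\}+v_K$ with $V_0=0$ reduces to $V_K=v_1+\dots+v_K$. For a threshold $h>0$, the alarm time is

$$\Gamma=\inf\{K\ge1: V_K\ge h\}.$$

### Candidate Sets under System Uncertainty

For tolerances $\varepsilon_i\ge0$, the robust constraints define the set

$$\mathcal R=\{w:\ g^Tw\le\varepsilon_i\ \text{ for all } i \text{ and all } g\in\mathcal S_i\}.$$

The variants of RoS-Guard are given by three choices of $\mathcal C$:

$$\begin{aligned}
\mathcal C_{\rm GLR}&=\{w\in\mathcal A:\ G^Tw=0\ \text{ for some } G\in\mathcal S\},\\
\mathcal C_{\rm BB}&=\mathcal A\cap\mathcal R,\\
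\mathcal C_{\rm rel}&=[-\rho_H,\rho_H]^M\cap\mathcal R.
\end{aligned}$$

The first is the original likelihood ratio statistic. The second is the mixed-integer program solved by branch and bound (BBCUSUM). The third covers both its semidefinite relaxation (SDPCUSUM) and its second-order cone relaxation. Appendix B checks this translation. Like the original theorem, our results concern the optimal values of these programs and do not account for solver error.

### Capped Evidence

Write $a\wedge b=\min\{a,b\}$, and define

$$I=\frac{\rho_L^2}{2\sigma^2},\qquad Y_t=v_t\wedge 2I .$$

The cap appears only in the analysis, and the detector is unchanged. The level $2I$ is chosen so that the range $[0,2I]$ of $Y_t$ is symmetric about $I$.

## Theoretical Analysis

We first record the false alarm guarantee and then turn to the main theorem. Both hold for each of the three candidate sets.

### Lower Bound on the False Alarm Period

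**Theorem 1.** *Let $\alpha>0$ and suppose that $\|x_t\|^2\le\alpha$ for all $t$. If $h\ge\alpha\gamma/(2\sigma^2)$, then $\Gamma\ge\gamma$ on every sample path. In particular, $\mathbb E_\infty[\Gamma]\ge\gamma$.*

*Proof.* Completing the square in (3) gives $v_t\le\|x_t\|^2/(2\sigma^2)$. Hence $h\le V_\Gamma\le\alpha\Gamma/(2\sigma^2)$ whenever $\Gamma$ is finite. ∎

The boundedness hypothesis comes from the original statement. It is not used below.

### Upper Bound on the Worst-Case Delay

Define the overshoot $O_s$ to be $V_\Gamma-h$ on the event $\{s<\Gamma<\infty\}$, and $0$ elsewhere. Wald's approximation consists in replacing $\mathbb E_\tau[O_s\mid\mathcal F_s]$ by zero.

**Theorem 2.** *Suppose that $\varepsilon_i\ge d_i\rho_H\sqrt M$ for all $i$. For every $h>0$, $\tau\ge1$, and integer $s\ge\tau-1$, almost surely*

$$\mathbb E_\tau\big[(\Gamma-s)^+\mid\mathcal F_s\big]\le\frac{h+\mathbb E_\tau[\,O_s\wedge2I\mid\mathcal F_s]}{I}. \tag{4}$$

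*In particular:*

*(a) under Wald's approximation, $J(\Gamma)\le 2h\sigma^2/\rho_L^2$;*

*(b) with no approximation, $J(\Gamma)\le 2h\sigma^2/\rho_L^2+2$.*

Part (a) is Theorem 2 of Zhu, Huang, and Yang (2025).

*Proof Sketch.* Testing (3) at $w=0$ and $w=\mu_t$ shows that $Y_t$ is at least $I$ plus a bounded odd function of the noise. So each $Y_t$ has conditional mean at least $I$. Up to the alarm, the $Y_t$ add up to at most $h+(O_s\wedge 2I)$. Comparing these two facts gives (4). The complete proof is in Appendix A.

For many systems, the original inequality then holds exactly as written.

**Corollary 3.** *In the setting of Theorem 2, suppose that $H$ has no zero row and $h\ge2\rho_L^2/\sigma^2$. Then $J(\Gamma)\le2h\sigma^2/\rho_L^2$, with no approximation.*

## Examples

Two examples show how much room is left in Theorem 2. In both, $M=2$, $N=1$, and

$$H=(1,0)^T,\quad \mathcal S=\mathcal S_1=\{H\},\quad \varepsilon_1=0,\quad \rho_L=\rho_H=1,\quad \theta_t=1,\quad a_t=(0,1)^T .$$

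The three candidate sets are $\{0\}\times\{0,\pm1\}$, $\{-1,0\}\times\{0,\pm1\}$, and $[-1,0]\times[-1,1]$. We take $\tau=1$ and fix an integer $k\ge0$.

### A Correction Is Needed for Gaussian Noise

Let the noise be Gaussian and let $h=(k+\frac12)I$. For each candidate set, $v_t/I$ is a continuous function of $x_t$ that does not depend on $\sigma$. It equals $1$ at $(1,1)^T$ and $0$ at $(1,0)^T$.

As $\sigma\to0$, a given block of $k$ increments therefore sums to less than $(k+\frac14)I$ with probability tending to one. This gives

$$\liminf_{\sigma\to0}J(\Gamma)\ge k+1>k+\tfrac12=\frac{2h\sigma^2}{\rho_L^2}.$$

For $s=\tau-1$, use the block $v_1,\dots,v_k$. For $s=\tau$, use $v_2,\dots,v_{k+1}$ on the event $\{v_1<I/4\}$, which has positive probability. So the reference to Wald's approximation cannot simply be deleted from part (a).

### The Constant 2 Is Sharp for Symmetric Noise

Let the noise coordinates be independent and uniform on $\{\pm\frac12\}$, let $\sigma=\frac12$, and use $\mathcal C_{\rm GLR}$ or $\mathcal C_{\rm BB}$. Then the $v_t$ are independent and uniform on $\{0,2I\}$.

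For $2kI<h\le2(k+1)I$, the alarm occurs at the $(k+1)$-th nonzero increment. With Lorden's convention, $J(\Gamma)\ge\mathbb E_1[\Gamma]=2k+2$. The bound in part (b) tends to $2k+2$ as $h\downarrow2kI$.

## Conclusion

The delay guarantee of RoS-Guard follows from three facts: the zero vector is a candidate, the true perturbation is a candidate, and the noise is symmetric. Capping the evidence at twice the guaranteed drift turns them into a bound that holds for every change time and every history at once. This removes the equalizer argument and shows that Wald's approximation hides at most two samples.

## Appendix A: Proofs

### Proof of Theorem 2

**Two candidates.** Let $t\ge\tau$. Since $H^T\mu_t=0$, every $g\in\mathcal S_i$ satisfies

$$g^T\mu_t=(g-H_i)^T\mu_t\le d_i\rho_H\sqrt M\le\varepsilon_i .$$

Thus $\mu_t$ lies in all three candidate sets. Also $\mu_t^Tx_t=\|\mu_t\|^2+\mu_t^Tn_t$ by (1), and $\|\mu_t\|\ge\rho_L$. Taking $w=0$ and $w=\mu_t$ in (3) gives

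$$v_t\ge\max\{0,\ I+Z_t\},\qquad Z_t=\mu_t^Tn_t/\sigma^2 .$$

**Capping.** Let $\psi(z)=\max\{-I,\min\{z,I\}\}$. Capping both sides at $2I$ gives $Y_t\ge I+\psi(Z_t)$. The function $\psi$ is odd and bounded, and $Z_t$ is symmetric given $\mathcal F_{t-1}$. Therefore

$$\mathbb E_\tau[Y_t\mid\mathcal F_{t-1}]\ge I. \tag{5}$$

**Summing.** On every sample path,

$$\sum_{t>s}Y_t\mathbf 1\{\Gamma\ge t\}\le h+(O_s\wedge2I). \tag{6}$$

Indeed, the sum is zero if $\Gamma\le s$, and all its partial sums are below $h$ if $\Gamma=\infty$. Otherwise it is at most $V_{\Gamma-1}+Y_\Gamma$, which exceeds neither $V_\Gamma=h+O_s$ nor $h+2I$.

For $t>s$ we have $t\ge\tau$, $\mathcal F_s\subseteq\mathcal F_{t-1}$, and $\{\Gamma\ge t\}\in\mathcal F_{t-1}$. All terms are nonnegative, so (5), the tower property, and (6) give

$$\begin{aligned}
I\,\mathbb E_\tau\big[(\Gamma-s)^+\mid\mathcal F_s\big]
&=\sum_{t>s}\mathbb E_\tau\big[I\,\mathbf 1\{\Gamma\ge t\}\mid\mathcal F_s\big]\\
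&\le\sum_{t>s}\mathbb E_\tau\big[Y_t\mathbf 1\{\Gamma\ge t\}\mid\mathcal F_s\big]
\ \le\ h+\mathbb E_\tau[\,O_s\wedge2I\mid\mathcal F_s].
\end{aligned}$$

This is (4). Since $h/I=2h\sigma^2/\rho_L^2$, bounding the minimum by $O_s$ gives (a), and bounding it by $2I$ gives (b). ∎

### Proof of Corollary 3

If $\mu_t$ had exactly one nonzero coordinate, then $H^T\mu_t=0$ would force the corresponding row of $H$ to vanish. Hence $\|\mu_t\|^2\ge2\rho_L^2$.

The proof of (4) uses the value of $I$ only through $0<I\le\|\mu_t\|^2/(2\sigma^2)$, so it applies with $2I$ in place of $I$. This yields $J(\Gamma)\le h/(2I)+2$, which is at most $h/I$ when $h\ge4I=2\rho_L^2/\sigma^2$. ∎

## Appendix B: Details of the Candidate Sets

We check that the programs of Zhu, Huang, and Yang (2025) have the form (3). They denote the upper amplitude bound by both $\rho_U$ and $\rho_H$. For polyhedral sets $\mathcal S_i=\{g:D_ig\le c_i\}$, their mixed-integer program optimizes the objective of (3) over $w=w^+-w^-$, with $w^\pm\ge0$, $p_i\ge0$, and $u,b\in\{0,1\}^M$, subject to

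$$D_i^Tp_i=w,\qquad c_i^Tp_i\le\varepsilon_i\quad\text{for all } i, \tag{7}$$

$$\rho_Lu\le w^++w^-\le\rho_Hu,\qquad w^+\le\rho_H(\mathbf 1-b),\qquad w^-\le\rho_Hb. \tag{8}$$

**Mixed-integer program.** By linear programming duality, (7) is solvable exactly when $w\in\mathcal R$. For binary $u$ and $b$, (8) is solvable exactly when $w\in\mathcal A$, with $u$ marking the support and $b$ the negative coordinates. This gives $\mathcal C_{\rm BB}$.

**Semidefinite relaxation.** Here $u\in\{0,1\}^M$ is replaced by the existence of $U\succeq uu^T$ with diagonal $u$, and likewise for $b$. This implies $u_m\ge u_m^2$, that is, $u\in[0,1]^M$. Conversely, any such $u$ admits $U=uu^T+\operatorname{diag}(u_m-u_m^2)$.

For $u,b\in[0,1]^M$, (8) forces $|w_m|\le\rho_H$ for all $m$. Every such $w$ is attained by

$$u=\mathbf 1,\qquad w^\pm=(\rho_H\mathbf 1\pm w)/2,\qquad b=w^-/\rho_H .$$

This gives $\mathcal C_{\rm rel}$.

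**Second-order cone relaxation.** Here $u,b\in[0,1]^M$, and $w_m^2$ in the objective is replaced by a variable $\phi_m\ge0$ with $u_m\phi_m\ge w_m^2$. This forces $\phi_m\ge w_m^2$, and the choice $u=\mathbf 1$ above permits equality. The optimal value is again (3) with $\mathcal C=\mathcal C_{\rm rel}$.
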